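# BAYESIAN CONSISTENCY FROM PAIRWISE SINGULARITY: A DICHOTOMY FOR OPEN-LOOP EXPERIMENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Independent observations have means $f(\theta,u_i)$, where the inputs $u_i$ are fixed in advance. The noise satisfies a variance bound and a chi-square bound, and in discrete time $f$ is bounded. For a denumerable parameter set, Bayesian estimation is consistent exactly when the laws of the data are pairwise singular. We determine when this test is valid for all designs and priors on a continuum. If $f$ has finite pseudo-dimension or finitely many values, it is valid if and only if there is no uncountable *star*: a set of parameter values each of which can be singled out, by one input, from any finite number of the others. In particular, the test is valid for every locally bounded o-minimal regression function of one scalar input. It fails on a compact parameter set for exponential decay with two inputs. Neither the assumption on $f$ nor the absence of feedback can simply be dropped.

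## CONTENTS

1. Introduction
2. Preliminaries
3. The strong consistency property and the star condition
4. Some properties of priors and mixtures
5. The case of a scalar input
6. Examples
7. Conclusion

## 1. INTRODUCTION

Before an experiment is started, one would like to know whether it will eventually reveal the unknown parameter. It is easy to decide whether it will distinguish two given values. The two laws of the data must be singular, and the theorems of Kakutani (1948) and Kabanov et al. (1978) reduce this to the divergence of a series or an integral. The difficulty lies in passing from pairs of values to all values at once.

Yashin (1983) showed that for a denumerable parameter set and locally equivalent laws there is no loss in this passage: pairwise singularity is necessary and sufficient for strong consistency of Bayesian estimation. For a parameter in an interval he had to assume that *mixtures* of the laws over disjoint sets are singular. That assumption is essentially a restatement of consistency, and no divergent series is offered to verify it.

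The same gap appears in regression. Wu (1981) proved, for regular noise, that a consistent estimator can exist only if

$$\sum_i |f(\theta,u_i)-f(\theta',u_i)|^2=\infty\quad\text{for all }\theta\ne\theta'.$$

In linear models this condition is also sufficient (Drygas 1976; Lai et al. 1979). The standard nonlinear results add conditions on the growth, regularity or entropy of these sums along the design (Jennrich 1969; Wu 1981; van de Geer 1990; Pollard and Radchenko 2006).

Some further condition is needed. Pairwise singular families need not be separable by a statistic (Mauldin et al. 1983; Weis 1985). In Gaussian noise, the paths of a tree give a concrete example (Arias-Castro et al. 2008). Lev et al. (2015) study this failure systematically and give separate necessary and sufficient conditions for recovering a signal.

This paper asks which *models* make the pairwise test correct, whatever the design and the prior. We treat inputs fixed in advance, and response functions that have finite pseudo-dimension or finitely many values. For these there is exactly one obstruction, an uncountable star (Theorem 1). Its definition involves only the response function and does not refer to the noise, the design or the prior.

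If there is no such star, the posterior learns everything that pairwise comparisons allow. If there is one, then for some design and prior all pairs are singular and yet no nontrivial hypothesis can be decided. Theorem 2 shows that locally bounded o-minimal models with one scalar input never contain an uncountable star. This covers the usual growth, decay, spline and change-point models, with no restriction on the sequence of inputs.

Several ideas are borrowed. Our stars are an approximate, scale-free relative of the star sets of Hanneke and Yang (2015). Extracting a canonical pattern on a Cantor set follows the practice of Rosenthal (1974) and Argyros et al. (2008), though we do not use their theorems. The final step of the negative result is the second-moment calculation on a tree, as in Arias-Castro et al. (2008) and Lev et al. (2015). The main new step is the converse: every failure of the pairwise test produces an uncountable star.

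## 2. PRELIMINARIES

Let $\Theta$ be a Borel subset of a Polish space, $U$ a set of inputs, and $J\subset\mathbb R^p$. The *response function* $f:\Theta\times U\to J$ is Borel in $\theta$ for every $u$.

An observation with *exposure* $w$ and response $a\in J$ has a law $Q_{w,a}$ on a Polish space. We allow either of two cases:

- **(I)** the only exposure is $w=1$, and $J$ is bounded;
- **(II)** every exposure $w>0$ is available.

Throughout, we assume that there are a constant $K$ and, for each $w$, a statistic $X$ such that for all $a,b\in J$

$$E_{w,a}X=a,\qquad E_{w,a}|X-a|^2\le K/w, \tag{1}$$

$$Q_{w,a}\ll Q_{w,b},\qquad \int\Big(\frac{dQ_{w,a}}{dQ_{w,b}}\Big)^2dQ_{w,b}\le \exp\big(Kw|a-b|^2\big). \tag{2}$$

Case (I) includes additive Gaussian, logistic or Laplace errors, and multinomial observations with probabilities bounded away from zero. Case (II) includes a Wiener process with drift $a$ observed for time $w$. It also includes a Poisson process whose intensity $a$ lies in a compact subset of $(0,\infty)$. Gaussian regression with unbounded $f$ corresponds to the designs of case (II) with unit exposures.

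A *design* is a deterministic sequence $(u_i,w_i)_{i\ge1}$, in which inputs may be repeated. Put $g_i(\theta)=f(\theta,u_i)$. Under $P^\theta$ the observations $Y_i$ are independent with laws $Q_{w_i,g_i(\theta)}$, and $X_i$ denotes the statistic (1) of $Y_i$. Define

$$H(\theta,\theta')=\sum_i w_i|g_i(\theta)-g_i(\theta')|^2 .$$

**Lemma 1.** *If $H(\theta,\theta')<\infty$, then $P^\theta\sim P^{\theta'}$. Otherwise $P^\theta\perp P^{\theta'}$.*

*Proof.* The first assertion follows from (2) and Kakutani's theorem, since the squared Hellinger distance is bounded by the chi-square divergence. For the second, let $H_n$ be the partial sums of $H$. The statistic

$$H_n^{-1}\sum_{i\le n}w_i\langle g_i(\theta)-g_i(\theta'),\,X_i-g_i(\theta')\rangle$$

has mean 1 under $P^\theta$ and mean 0 under $P^{\theta'}$. Its variance is at most $K/H_n\to0$ under both. ∎

For a prior $\mu$ write $P^\mu=\int P^\theta\mu(d\theta)$, and let $\beta$ be the random parameter with law $\mu$. Unmarked probabilities and expectations refer to the joint law of $\beta$ and the data.

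Bayesian estimation is *strongly consistent* if the posterior given $Y_1,\dots,Y_n$ converges weakly to $\delta_\beta$ almost surely. By martingale convergence, this holds if and only if $\beta$ is almost surely a function of the data (Doob 1949; Yashin 1983). In that case the posterior mean of every integrable function of $\beta$ also converges to its true value.

**Definition 1.** Let $F\subset\Theta$ be finite and nonempty, and let $\theta\notin F$. An input $u$ *singles out $\theta$ from $F$ with accuracy $\delta$* if

$$\operatorname{diam}f(F,u)<\delta\,\operatorname{dist}\big(f(\theta,u),f(F,u)\big).$$

A set $S\subset\Theta$ is a *star* if there is a countable set $U_0\subset U$ with the following property. For every $\theta\in S$, every finite nonempty $F\subset S\setminus\{\theta\}$ and every $\delta>0$, some $u\in U_0$ singles out $\theta$ from $F$ with accuracy $\delta$.

A star need not be measurable, and its subsets are again stars. If $U$ is a separable metric space and $f$ is continuous in $u$, any countable dense set may serve as $U_0$.

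A real function $f$ has *finite pseudo-dimension* on $\Theta'\subset\Theta$ if the sets $\{(u,c):f(\theta,u)\ge c\}$, $\theta\in\Theta'$, form a Vapnik–Chervonenkis (VC) class. We say that **(V)** holds if at least one of the following is true:

- **(V1)** $\Theta$ is a countable union of Borel sets, on each of which every coordinate of $f$ has finite pseudo-dimension;
- **(V2)** $f$ takes finitely many values.

We use the following standard facts (Assouad 1983; van der Vaart and Wellner 1996, Chapter 2). Replacing $\ge$ by $\le$ in the definition above gives the same notion. The VC property is preserved by pairwise intersections, preimages, finite unions of classes, and passage to the dual class. The $L^1(q)$ covering numbers of a VC class are polynomially bounded, uniformly in the probability measure $q$.

Consequently, let $\mathcal K$ be a class of subsets of a finite set $I$, and let $\zeta_i$ be independent and centred. Then

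$$E\max_{T\in\mathcal K}\Big|\sum_{i\in T}\zeta_i\Big|\le L\Big(\sum_{i\in I}E\zeta_i^2\Big)^{1/2}, \tag{3}$$

where $L$ depends only on the VC dimension of $\mathcal K$. Indeed, one symmetrizes, conditions on the $\zeta_i$, and applies Dudley's entropy bound with $q_i$ proportional to $\zeta_i^2$.

## 3. THE STRONG CONSISTENCY PROPERTY AND THE STAR CONDITION

Let $\beta'$ denote a second draw from the posterior given all the data, conditionally independent of $\beta$. Consider the following conditions.

**(A)** For every design, and every prior carried by a Borel set on which the laws $P^\theta$ are pairwise singular, Bayesian estimation is strongly consistent.

**(B)** For every design and every prior, $H(\beta,\beta')<\infty$ almost surely.

**(C)** For every design, $P^\lambda\perp P^{\lambda'}$ whenever $\lambda$ and $\lambda'$ are carried by Borel sets $A$ and $A'$ such that $P^\theta\perp P^{\theta'}$ for all $\theta\in A$, $\theta'\in A'$.

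**(D)** $\Theta$ contains no uncountable star.

Condition (A) is the pairwise test. Condition (B) says that the only remaining uncertainty is between values with equivalent laws. Condition (C) derives the singularity of mixtures, which Yashin assumed, from that of pairs.

**Theorem 1.** *Assume (1) and (2), in case (I) or (II).*

*(a) If (V) holds, then*

$$(A)\iff(B)\iff(C)\iff(D).$$

*(b) Suppose that (D) fails; (V) is not needed here. Then there are a design, a compact set $\Theta_*\subset\Theta$ and a nonatomic prior $\lambda$ on $\Theta_*$ such that*

- *$P^\theta\perp P^{\theta'}$ for all distinct $\theta,\theta'\in\Theta_*$;*
- *$P^{\lambda(\cdot\mid A)}\sim P^\lambda$ for every Borel set $A$ with $\lambda(A)>0$.*

*Both properties persist if the whole experiment is repeated independently any finite number of times.*

In the situation of (b), no estimator is consistent on $\Theta_*$, since such an estimator would make $\beta$ a function of the data. In the opposite situation, continuity removes the exceptional set of prior measure zero.

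**Corollary 1.** *Assume (1), (2), (V) and (D). Let $\Theta$ be a $\sigma$-compact Polish space, and let $f$ be continuous in $\theta$. For any given design, an estimator that is strongly consistent at every $\theta$ exists if and only if $H(\theta,\theta')=\infty$ for all $\theta\ne\theta'$.*

*Proof.* Necessity follows from Lemma 1. For sufficiency we use the following theorem of Mauldin et al. (1983). Suppose that $\Theta$ is $\sigma$-compact and Polish, that $\theta\mapsto P^\theta$ is weakly continuous, and that singular priors always give singular mixtures. Then there are estimators based on $Y_1,\dots,Y_n$ that converge to $\theta$, $P^\theta$-almost surely, for every $\theta$. Here continuity follows from (2), and the last hypothesis follows from (C). ∎

The proof of Theorem 1 requires several lemmas.

## 4. SOME PROPERTIES OF PRIORS AND MIXTURES

Fix a design. Put $\mathcal G_n=\sigma(Y_i:i\ge n)$ and $\mathcal T=\bigcap_n\mathcal G_n$.

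**Definition 2.** A prior $\nu$ is *inert* if, under this prior, $\beta$ is independent of $\mathcal T$.

By reverse martingale convergence, this means that $P(\beta\in A\mid\mathcal G_n)\to\nu(A)$ in $L^1$ for every Borel set $A$.

**Lemma 2.** *For every prior $\mu$ there is a function $\hat r$ of the data such that, for almost every $\rho$, the conditional law $\nu_\rho$ of $\beta$ given $\hat r=\rho$ is inert.*

*Proof.* Choose tail events $E_1,E_2,\dots$ that generate $\mathcal T$ modulo $P^\mu$-null sets. Put $\hat r=(1_{E_k})_k$ and $r(\theta)=(P^\theta(E_k))_k$. Kolmogorov's zero–one law gives $\hat r=r(\beta)$ almost surely. Hence conditioning the joint law on $\hat r=\rho$ amounts to replacing $\mu$ by $\nu_\rho$.

Let $A$ run over a countable algebra generating the Borel sets. Almost surely,

$$P(\beta\in A\mid\mathcal G_n)\longrightarrow P(\beta\in A\mid\mathcal T)=\nu_{\hat r}(A).$$

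The field $\mathcal G_n$ is countably generated and $\hat r$ is $\mathcal G_n$-measurable. A version of the left-hand side is therefore also a version under the prior $\nu_\rho$, for almost every $\rho$. For such $\rho$ the convergence in Definition 2 holds on the algebra. Approximation extends it to all Borel sets. ∎

The next lemma produces stars.

**Lemma 3.** *Let $\nu$ be a prior, and let $N$ be a Borel set of positive measure containing no atom. Suppose that for any Borel sets $A_0,\dots,A_k\subset N$ of positive measure and any $\delta>0$ there are $i$, $c\in\mathbb R^p$ and $h>0$ with*

$$\nu\big(A_0\cap\{|g_i-c|\ge h\}\big)>0,\qquad \nu\big(A_j\cap\{|g_i-c|\le\delta h\}\big)>0\quad(1\le j\le k). \tag{4}$$

*Then $N$ contains an uncountable star.*

*Proof.* We construct a nested binary family of compact sets of positive measure. Start with two disjoint such subsets of $N$.

At stage $n$ there are $2^n$ sets. Take each of them in turn as $A_0$, take the others as $A_1,\dots,A_k$, and apply (4) with $\delta=1/(n+1)$. After each application, replace all the sets by the intersections in (4). When every set has had its turn, choose two disjoint compact subsets of positive measure in each one. This is possible because there are no atoms.

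Choose one point in the intersection along each branch, and let $S$ be the resulting uncountable set. Let $\theta\in S$, and let $F\subset S\setminus\{\theta\}$ be finite. At every late stage, the set containing $\theta$ contains no point of $F$. The input used in its turn satisfies

$$\operatorname{diam}f(F,u_i)\le2\delta h,\qquad \operatorname{dist}\big(f(\theta,u_i),f(F,u_i)\big)\ge(1-\delta)h .$$

Thus $S$ is a star, with $U_0=\{u_1,u_2,\dots\}$. ∎

We next show that, under an inert prior, the bulk of the distribution of $g_i$ has square-summable width.

**Lemma 4.** *Assume (V) and (D), and let $\nu$ be inert. There are $c_i\in\mathbb R^p$ with the following property. For every $\eta>0$ there are $\varepsilon_i\ge0$ such that*

$$\sum_iw_i\varepsilon_i^2<\infty,\qquad \nu\big(|g_i-c_i|>\varepsilon_i\big)\le\eta\quad\text{for all } i. \tag{5}$$

*Proof.* Let $c_i$ be the vector of coordinate medians of $g_i$. Fix one coordinate, and keep the notation $g_i$, $X_i$ for it. Fix $0<\alpha<1/2$. Let $q_i^-$ and $q_i^+$ be the quantiles of $g_i$ of orders $\alpha$ and $1-\alpha$, and put $e_i=q_i^+-q_i^-$. Then

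$$\nu(g_i\le q_i^-)\ge\alpha,\qquad \nu(g_i\ge q_i^+)\ge\alpha,\qquad \nu(q_i^-\le g_i\le q_i^+)\ge1-2\alpha,$$

and the median lies between $q_i^-$ and $q_i^+$. It suffices to prove

$$\sum_i w_ie_i^2<\infty. \tag{6}$$

Indeed, (5) then follows by taking $2p\alpha\le\eta$ and letting $\varepsilon_i$ be the Euclidean norm of the $p$ coordinate widths.

*Case (V1).* Choose a finite union $\Theta'$ of the given pieces with $\nu(\Theta')>1-\alpha/2$. Put

$$A_i=\Theta'\cap\{g_i\ge q_i^+\},\qquad B_i=\Theta'\cap\{g_i\le q_i^-\}.$$

Each of these sets has measure at least $\alpha/2$. They belong to dual VC classes, so they form a totally bounded family in $L^1(\nu)$.

Let $\beta_n$ be a conditionally independent copy of $\beta$ given $\mathcal G_n$. Since $\nu$ is inert, for fixed Borel sets $A,B$

$$P(\beta\in A,\beta_n\in B)=E\big[P(\beta\in A\mid\mathcal G_n)P(\beta\in B\mid\mathcal G_n)\big]\longrightarrow\nu(A)\nu(B).$$

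Both $\beta$ and $\beta_n$ have law $\nu$. Changing $A$ and $B$ therefore changes the left-hand side by at most the sum of the measures of the symmetric differences. So the convergence is uniform over totally bounded families, and we can fix $n$ with

$$P(\beta\in A_i,\ \beta_n\in B_i)\ge\alpha^2/8\quad\text{for all } i. \tag{7}$$

Let $I\subset\{n,n+1,\dots\}$ be finite. Let $\mathcal K$ consist of the sets

$$T(\theta,\theta')=\{i\in I:\ g_i(\theta)\ge q_i^+,\ g_i(\theta')\le q_i^-\},\qquad\theta,\theta'\in\Theta'.$$

This class is deterministic, and its VC dimension is bounded independently of $I$. Put $\xi_i=X_i-g_i(\beta)$ and $\xi_i'=X_i-g_i(\beta_n)$. If $\beta\in A_i$ and $\beta_n\in B_i$, then

$$e_i\le g_i(\beta)-g_i(\beta_n)=\xi_i'-\xi_i .$$

Multiplying by $w_ie_i$ and summing gives

$$\sum_{i\in I}w_ie_i^2\,1\{\beta\in A_i,\beta_n\in B_i\}\le\max_{T\in\mathcal K}\Big|\sum_{i\in T}w_ie_i\xi_i\Big|+\max_{T\in\mathcal K}\Big|\sum_{i\in T}w_ie_i\xi_i'\Big| .$$

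The pairs $(\beta,(Y_i)_{i\ge n})$ and $(\beta_n,(Y_i)_{i\ge n})$ have the same law. Hence the two maxima have the same expectation. Given $\beta$, the $\xi_i$ are independent and centred. Now (1), (3) and (7) yield

$$\frac{\alpha^2}{8}\sum_{i\in I}w_ie_i^2\le2L\Big(K\sum_{i\in I}w_ie_i^2\Big)^{1/2}.$$

This bounds the sum independently of $I$ and proves (6).

*Case (V2).* We first show that the sequence of vector functions $g_i$ is relatively compact in $L^1(\nu)$. Suppose it is not. Then there is a subsequence with no norm-convergent subsequence, along which $1\{g_i=a\}$ converges weakly in $L^2(\nu)$ to a function $p_a$ for each value $a$. These functions are nonnegative and sum to 1.

If they were all indicators, the convergence would hold in norm. Thus $N=\{p_a>0,\ p_b>0\}$ has positive measure for some $a\ne b$. At an atom each $p_a$ equals 0 or 1, so $N$ contains no atom. Every subset of $N$ of positive measure meets both $\{g_i=a\}$ and $\{g_i=b\}$ in positive measure, for all large $i$ in the subsequence. Therefore (4) holds with $c=b$ and $h=|a-b|$, and Lemma 3 contradicts (D).

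Return to the chosen coordinate. The $e_i$ are bounded, and those that are nonzero are at least some $\gamma>0$. Suppose (6) fails, and take $0<\kappa<\alpha\gamma/4$. By compactness there are an index set $I$ with $\sum_{i\in I}w_i=\infty$ and an index $j$ with $e_j\ge\gamma$ such that

$$\|g_i-g_j\|_{L^1(\nu)}\le\kappa\quad\text{for all } i\in I.$$

For any $n$, let $\bar X$ be the $w_i$-weighted average of the $X_i$ over a finite subset of $I\cap[n,\infty)$. If its total weight is large enough, (1) gives $E|\bar X-g_j(\beta)|\le2\kappa$. Since $\bar X$ is $\mathcal G_n$-measurable,

$$E\big|g_j(\beta)-E(g_j(\beta)\mid\mathcal G_n)\big|\le4\kappa .$$

Let $n\to\infty$. Inertness gives $\int|g_j-\int g_j\,d\nu|\,d\nu\le4\kappa$. But the $L^1$ distance of $g_j$ from any constant is at least $\alpha e_j\ge\alpha\gamma>4\kappa$. This contradiction proves (6). ∎

**Lemma 5.** *Assume (V) and (D). Every inert prior is carried by a Borel set on which $H$ is finite for all pairs.*

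*Proof.* Take $c_i$ from Lemma 4 and put

$$N=\Big\{\theta:\ \sum_iw_i|g_i(\theta)-c_i|^2=\infty\Big\}.$$

By the triangle inequality, $H$ is finite for all pairs outside $N$. Suppose that $\nu(N)>0$.

If $\theta$ is an atom, apply (5) with $\eta<\nu(\{\theta\})$. Then $|g_i(\theta)-c_i|\le\varepsilon_i$ for all $i$, so $\theta\notin N$. Thus $N$ contains no atom.

Let $A_0,\dots,A_k\subset N$ have positive measure, and let $\delta>0$. Apply (5) with $\eta<\min_j\nu(A_j)$. Since $\sum w_i\varepsilon_i^2<\infty$, every $\theta\in A_0$ satisfies $|g_i(\theta)-c_i|>\varepsilon_i/\delta$ for some $i$. Hence there are $i$ and $h>\varepsilon_i/\delta$ with

$$\nu\big(A_0\cap\{|g_i-c_i|\ge h\}\big)>0 .$$

By the choice of $\eta$, each $A_j$ meets $\{|g_i-c_i|\le\varepsilon_i\}$ in positive measure. Since $\varepsilon_i<\delta h$, this is (4), and Lemma 3 contradicts (D). ∎

The last lemma is needed for the negative result.

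**Lemma 6.** *Let $R=\bigotimes_iQ_{w_i,c_i}$ with $c_i\in J$, and suppose that $P^\lambda\ll R$. Then $P^{\lambda(\cdot\mid A)}\sim R$ whenever $\lambda(A)>0$.*

*Proof.* Write $P'=P^{\lambda(\cdot\mid A)}$. Clearly $P'\ll R$. Let $R(E)>0$. Let $E_n\in\mathcal G_n$ be the event that the section of $E$ at $(Y_i)_{i\ge n}$ has positive measure under the first $n-1$ factors of $R$.

By Fubini's theorem, $R(E\setminus E_n)=0$. The tail event $E^*=\limsup E_n$ therefore has $R(E^*)=1$, and so $P'(E^*)=1$.

If $P^\theta(E)=0$, then Fubini's theorem and the equivalence of the factors give $P^\theta(E_n)=0$ for all $n$. Thus $P'(E)=0$ would imply $P'(E^*)=0$, which is impossible. ∎

**Proof of Theorem 1.**

*(D) ⇒ (B).* Condition on $\hat r=\rho$ as in Lemma 2. Both $\beta$ and $\beta'$ then have law $\nu_\rho$. By Lemma 5, for almost every $\rho$ they both lie in a set on which $H$ is finite for all pairs.

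*(B) ⇒ (A).* For the priors in (A), Lemma 1 and (B) give $\beta=\beta'$ almost surely. The posterior given all the data is therefore a point mass at $\beta$.

*(B) ⇒ (C).* Take the prior $(\lambda+\lambda')/2$, and let $\pi$ be the posterior given all the data. Then

$$E[\pi(A)\pi(A')]=P(\beta\in A,\ \beta'\in A')=0 .$$

The sets $A$ and $A'$ are disjoint and $\pi(A)+\pi(A')=1$. Hence the event $\{\pi(A)=1\}$ separates $P^\lambda$ from $P^{\lambda'}$.

The conclusion of part (b) contradicts both (A) and (C). It therefore remains only to prove (b).

*Construction for (b).* Let $S$ be an uncountable star with input set $U_0$. Give $\Theta$ a finer Polish topology, with the same Borel sets, in which $f(\cdot,u)$ is continuous for all $u\in U_0$ (Kechris 1995, Section 13). Fix a complete metric for it. After deleting countably many points of $S$, every open set that meets $S$ meets it in infinitely many points.

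We construct nested open *cells* meeting $S$. At level 0 the only cell is $\Theta$. At level $n$ there will be $M_n=(n+1)!$ cells. Put $\delta_n=2^{-n}/(5M_n)$.

Choose $n+1$ distinct points of $S$ in each cell of level $n-1$, obtaining points $x_1,\dots,x_{M_n}$. For each $j$, choose $v_j\in U_0$ that singles out $x_j$ from the other points with accuracy $\delta_n$. Let $b_j\in J$ be the response to $v_j$ at one of those other points, and put $h_j=|f(x_j,v_j)-b_j|>0$.

By continuity, the points $x_j$ have open neighbourhoods $O_j$ such that

$$h_j/2<|f(\cdot,v_j)-b_j|<2h_j\ \text{ on }O_j,\qquad |f(\cdot,v_j)-b_j|<\delta_nh_j\ \text{ on }O_l\quad(l\ne j). \tag{8}$$

We take them with diameters less than $1/n$, and with disjoint closures contained in their parent cells. These are the cells of level $n$.

The design lists the inputs level by level. The input $v_j$ receives total exposure $W_j$, where

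$$1\le W_jh_j^2\le K_1 \tag{9}$$

for a constant $K_1$. In case (I), repeat $v_j$ exactly $\lceil h_j^{-2}\rceil$ times and take $K_1=1+(\operatorname{diam}J)^2$. In case (II), make one observation with exposure $h_j^{-2}$. For an observation $i$ made at $v_j$, put $c_i=b_j$. Let $R=\bigotimes_i Q_{w_i,c_i}$.

Let $\Theta_*$ be the Cantor set determined by the cells. It is compact in the original topology too. Let $\lambda$ give mass $1/M_n$ to each cell of level $n$.

*Pairwise singularity.* Distinct points of $\Theta_*$ lie in different cells at all sufficiently deep levels. By (8) and (9), each such level contributes at least $(1/2-\delta_n)^2\ge1/16$ to $H$. Thus $H=\infty$, and Lemma 1 applies.

*Equivalence of mixtures.* Let $\ell_i^\theta=dQ_{w_i,g_i(\theta)}/dQ_{w_i,c_i}$. On $\Theta_*$ we have $w_i|g_i-c_i|^2\le4K_1$. So (2) gives

$$E_R(\ell_i^\theta-1)^2\le K_2w_i|g_i(\theta)-c_i|^2,\qquad K_2=Ke^{4KK_1}.$$

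By the Cauchy–Schwarz inequality,

$$E_R\,\ell_i^\theta\ell_i^{\theta'}\le\exp\big(K_2w_i|g_i(\theta)-c_i|\,|g_i(\theta')-c_i|\big).$$

Let $\tau(\theta,\theta')$ be the number of levels $n\ge1$ at which $\theta$ and $\theta'$ share a cell. By (8) and (9), the sum of $w_i|g_i(\theta)-c_i|\,|g_i(\theta')-c_i|$ over level $n$ is at most

$$K_1\big(4\cdot1\{\tau\ge n\}+4\delta_n+M_n\delta_n^2\big)\le K_1\big(4\cdot1\{\tau\ge n\}+2^{-n}\big).$$

The density $Z_m=\int\prod_{i\le m}\ell_i^\theta\,\lambda(d\theta)$ of the first $m$ observations therefore satisfies

$$\sup_mE_RZ_m^2\le\iint\exp\big(K_1K_2(4\tau+1)\big)\,d\lambda\,d\lambda . \tag{10}$$

Since $(\lambda\times\lambda)(\tau\ge n)=1/(n+1)!$, the variable $\tau$ has all exponential moments. The martingale $Z_m$ is thus bounded in $L^2(R)$, and $P^\lambda\ll R$. Lemma 6 gives the required equivalence.

Repeating the experiment $k$ times multiplies $H$ and the exponent in (10) by $k$. Both conclusions are unaffected. ∎

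## 5. THE CASE OF A SCALAR INPUT

Condition (D) can be verified at once for most regression functions of one variable.

A structure on the real field is *o-minimal* if each of its definable subsets of $\mathbb R$ is a finite union of points and intervals. One such structure contains all functions built by finitely many arithmetic operations, exponentials, logarithms, restrictions of analytic functions to compact boxes, and case distinctions by inequalities (van den Dries et al. 1994).

We need two facts. Definable families of sets are VC classes (Laskowski 1992). A definable function of one variable is continuous outside a finite set (van den Dries 1998).

**Theorem 2.** *Let $U\subset\mathbb R$ be an interval, possibly unbounded, and let $\Theta\subset\mathbb R^d$. Suppose that $f$ is definable in an o-minimal structure, and that each $f(\theta,\cdot)$ is locally bounded in the interior of $U$. Then (V1) and (D) hold. Consequently, under (1) and (2), conditions (A), (B) and (C) hold.*

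*Proof.* Condition (V1) is the first fact above. Suppose that $S$ is an uncountable star with input set $U_0$.

For $\theta\in S$, let $D_\theta(F,\delta)$ be the set of inputs that single out $\theta$ from $F$ with accuracy $\delta$. Each such set is a finite union of points and intervals, and it meets $U_0$. The family is directed downwards, because enlarging $F$ or decreasing $\delta$ makes the set smaller.

By compactness, some $u_\theta\in[-\infty,\infty]$ lies in the closure of every $D_\theta(F,\delta)\cap U_0$. By directedness, at least one of the following holds for all $F$ and $\delta$ simultaneously:

1. $u_\theta\in D_\theta(F,\delta)\cap U_0$;
2. $D_\theta(F,\delta)$ contains an interval immediately to the right of $u_\theta$;
3. $D_\theta(F,\delta)$ contains an interval immediately to the left of $u_\theta$.

Two distinct values $\theta,\theta'$ cannot have both the same point and the same alternative. If they did, take a third value $\theta''\in S$. A single input $u$ would then satisfy

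$$|f(\theta',u)-f(\theta'',u)|<\tfrac12|f(\theta,u)-f(\theta',u)|,\qquad |f(\theta,u)-f(\theta'',u)|<\tfrac12|f(\theta,u)-f(\theta',u)|,$$

contrary to the triangle inequality.

The first alternative therefore occurs only countably often, and the ends of $U$ occur only finitely often. By symmetry, we may assume that the second alternative holds on an uncountable set $S'\subset S$, at distinct interior points $u_\theta$.

Let $\vartheta\in S'$ and $\theta,\theta'\in S\setminus\{\vartheta\}$. Take $F=\{\theta,\theta'\}$ and let $\delta$ be arbitrarily small. Local boundedness then gives

$$|f(\theta,u)-f(\theta',u)|\to0\quad\text{as }u\downarrow u_\vartheta . \tag{11}$$

An uncountable set of reals contains a point at which it accumulates from the right. Choose $\theta\in S'$ such that $u_\theta$ is such a point of $\{u_\vartheta:\vartheta\in S'\}$. Fix $\theta'\in S\setminus\{\theta\}$.

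On some interval immediately to the right of $u_\theta$, the function $|f(\theta,\cdot)-f(\theta',\cdot)|$ is continuous. By the second alternative with $F=\{\theta'\}$, we may also take it to be positive there. This interval contains a point $u_\vartheta$ with $\vartheta\ne\theta,\theta'$, which contradicts (11). ∎

Theorem 2 applies to sums of exponentials, Michaelis–Menten and Gompertz curves, splines with a fixed number of free knots, and step functions with a fixed number of unknown change points. It also applies to sigmoid or rectified-linear networks of fixed size with one input. The inputs may cluster or escape to infinity in any manner. If, in addition, $\Theta$ is open or closed and $f$ is continuous in $\theta$, then Corollary 1 shows that Wu's necessary condition is sufficient for the existence of an everywhere strongly consistent estimator.

## 6. EXAMPLES

**(1) Models whose stars are finite.** Here $U$ is arbitrary, $f$ is real, and no regularity in $u$ is required.

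- Let $f(\theta,u)=\langle\phi(\theta),x(u)\rangle$ with $\phi:\Theta\to\mathbb R^d$ Borel. Among any $d+2$ values of $\phi$, one is an affine combination of the others. The corresponding parameter cannot be singled out with arbitrary accuracy.
- Let $f$ be monotone in a real parameter. The middle one of three values cannot be singled out with accuracy less than 1.
- Let $f$ be convex in a real parameter, and let $\theta_1<\theta_2<\theta<\theta_3$. Then $|f(\theta,u)-f(\theta_2,u)|$ is at most a constant, independent of $u$, times $\operatorname{diam}f(\{\theta_1,\theta_2,\theta_3\},u)$. So no star has four points.

The pseudo-dimension is finite in each case. In the first case this follows from linearity. In the other two, the sets $\{\theta:f(\theta,u)\ge c\}$ are rays or complements of intervals.

Conditions (V1) and (D) both pass to countable unions of Borel pieces. Any countable union of these models, or of models covered by Theorem 2, therefore satisfies (A). Taking the pieces to be single points recovers the denumerable case for independent observations.

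**(2) Two inputs.** Consider exponential decay,

$$f(\theta,u)=\exp(-\theta_1u_1-\theta_2u_2),\qquad u\in[0,\infty)^2,$$

on the arc $\theta(s)=(s,1/s)$, $1\le s\le2$. At the input $u=t(1/s,s)$,

$$\frac{f(\theta(s'),u)}{f(\theta(s),u)}=\exp\Big(-t\Big(\frac{s'}{s}+\frac{s}{s'}-2\Big)\Big).$$

For $s'\ne s$ this tends to zero as $t\to\infty$, so the arc is a star. With Gaussian errors, Theorem 1(b) gives a design and a compact subset of the arc on which Wu's condition holds but no estimator is consistent.

A compact input set does not by itself prevent this. For $k\ge1$, take

$$f(\theta,u)=\frac{u_2^{k+2}}{u_2^2+(\theta-u_1)^2},\qquad \theta\in[0,1],\ u\in[0,1]^2,$$

with value zero when $u_2=0$. This function is continuous and semialgebraic. Setting $u_1=\theta$ and letting $u_2\downarrow0$ shows that $[0,1]$ is a star.

**(3) The other hypotheses of Theorem 2.** For $f(\theta,u)=\cos\theta u$, Kronecker's approximation theorem shows that every rationally independent set of frequencies is a star. So o-minimality cannot be dropped.

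For $f(\theta,u)=|\theta-u|^{-1}$, with value zero at $u=\theta$, every interval is a star. So local boundedness cannot be dropped either.

**(4) Condition (V) cannot be dropped.** Let $\Theta$ consist of the sign sequences $(\theta_j)_{j\ge2}$, and let $U=\{2,3,\dots\}$. Put

$$t(\theta)=\sum_{j\ge2}(1+\theta_j)3^{-j}\in[0,1/3],\qquad f(\theta,j)=\theta_j\,j^{(t(\theta)-1)/2}.$$

The map $t$ is injective. If $t(\theta')<t(\theta'')$, there is $c>0$ such that for all $j$

$$|f(\theta',j)-f(\theta'',j)|\ge c\,|f(\theta'',j)|\ge c\,j^{-1/2}. \tag{12}$$

If also $t(\theta)<t(\theta')$, then $|f(\theta,j)-f(\theta',j)|\le2|f(\theta'',j)|$. Thus no star has three points.

Use each input once, with standard Gaussian errors and the uniform prior $\lambda$. By (12), all pairs of laws are singular. Relative to pure noise, the second moment of the mixture density is

$$\iint\exp\Big(\sum_{j\le m}f(\theta,j)f(\theta',j)\Big)\,d\lambda\,d\lambda .$$

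In the $j$th term, truncate the series for $t(\theta)$ and $t(\theta')$ just before index $j$. This changes the term by at most $3^{1-j}\log j$, which is summable. The modified terms are martingale differences bounded by $j^{-2/3}$.

Since $\sum j^{-4/3}<\infty$, Hoeffding's lemma bounds the second moment uniformly in $m$. By Lemma 6, all conditional mixtures are equivalent. Hence (D) holds and (A) fails.

**(5) Feedback.** The following example is in the spirit of the counterexample to least squares in Lai and Wei (1982). Let

$$\Theta=\{(0,0)\}\cup\{(1,z):z\in\mathbb R\},\qquad f(\theta,u)=\theta_2-\theta_1u .$$

By Example (1), this model satisfies (V1) and (D). Observe $dY_t=f(\theta,u_t)\,dt+dW_t$, where $W$ is a Wiener process, with the feedback

$$u_t=\int_0^t(1+s)^{-1}dY_s .$$

Under $\theta=(1,z)$ we have $u_t=(zt+W_t)/(1+t)$. The drift is then $(z-W_t)/(1+t)$, and its square has infinite integral almost surely. For two values of $z$, the drifts along a given path differ by a nonzero constant. All pairs of laws are therefore singular, by the criterion of Kabanov et al. (1978).

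If $z$ is standard normal, however, $u_t$ is its conditional mean given the observations. Then $Y$ is the innovation process and is itself a Wiener process. The mixture over $z$ is thus exactly the law under $\theta=(0,0)$, and no estimator is consistent.

## 7. CONCLUSION

For inputs fixed in advance and noise satisfying (1) and (2), we have characterized the models of class (V) in which pairwise singularity decides Bayesian consistency. The requirement that the parameter set be denumerable is replaced by the requirement that its stars be denumerable. When this holds, consistency can be checked before the experiment begins, from the divergence of one explicit series for each pair of parameter values.

Outside class (V), and under feedback, an uncountable star is still an obstruction, but Examples (4) and (5) show that it is not the only one. We have not obtained a characterization in either of those settings.
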